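# Withholding Updates Can Accelerate a Positive Definite Jacobi Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel iteration $x:=Ax+b$, where $A$ is symmetric and irreducible with eigenvalues in $(0,1)$. At each stage, each component may take all, part, or none of its Jacobi step. We show that the best asymptotic convergence factor is at most the geometric mean of the $k$ largest eigenvalues of $A$, where $k$ is determined by the signs of the minors of $(I-A)^{-1}$. We find the best factor exactly under a weak coupling condition. We also find it, with high probability, for large square Gaussian least squares problems, where it equals $(\det A)^{1/n}$ and stays bounded away from 1. If partial steps are forbidden, the corresponding rates are recovered in the limit of small stepsize.

## 1. INTRODUCTION.

Suppose that $x=Ax+b$ is solved by $n$ processors, one for each component. Can anything be gained by leaving some of them idle? Extending a result of Smart and White [2], Tsitsiklis [1] showed that for monotone iterations, and in particular for nonnegative $A$, no schedule has a better worst–case rate than the Jacobi iteration. He left the non–monotone case aside, noting that there the Jacobi iteration may diverge while a Gauss–Seidel variant converges. For symmetric problems this failure is caused by overshooting, and it disappears if the eigenvalues of $A$ lie in $(0,1)$. The iteration is then a gradient method with a short step. In suitable coordinates, the matrix of every partial update dominates $A$ in the semidefinite order, so one might expect the theorem of [1] to survive with this order in place of the componentwise one.

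In this note we show that it does not, and we determine the possible gain for two classes of matrices. With under–relaxed updates allowed, a weakly coupled system has one of four optimal convergence factors, selected by the sign pattern of $A$. This yields a converse to the linear case of [1]. For a typical square Gaussian least squares problem, rare interruptions of the Jacobi iteration improve the factor from $1-O(n^{-2})$ to less than $0.81$. The gain is asymptotic, and we show that a long initial phase is unavoidable.

Acceleration by varying a scalar stepsize goes back to Young [3], but it needs long steps, which we exclude. Hwang, Hwang–Ma and Sheu [4] raise the decay rate of a linear gradient flow to the average eigenvalue by adding a rotation to the vector field. Holroyd [5] gives Markov chains whose mixing is delayed by extra updates. Technically, the closest work is that of Bochi and Morris [6], from whom we take the device of inserting a short product between two long ones in order to equalize singular values. They perturb the matrices to create the insertion, so their theorem gives no upper bound for a fixed family such as ours. We obtain the insertion from the signs of the problem itself. Invariant cones in exterior powers are related to controllability in [7], and the exceptional sign patterns in Prop. 4 are familiar from the theory of $k$–positive systems [8].

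## 2. COMPARISON RESULTS.

Let $f(x)=Ax+b$, where $A$ is $n\times n$ and $n\ge2$. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for the Euclidean norm. The following is assumed throughout this section.

**Assumption 1:** The matrix $A$ is symmetric and irreducible, with eigenvalues $1>\mu_1\ge\cdots\ge\mu_n>0$.

Let $H=I-A$, $\Sigma=H^{-1}$, $x^*=\Sigma b$ and $\lambda_i=1-\mu_i$. The geometric means $\bar\mu_j=(\mu_1\cdots\mu_j)^{1/j}$ are nonincreasing in $j$.

A *schedule* is a sequence of diagonal matrices with $0\preceq D(t)\preceq I$. It generates the iteration

$$x(t+1)=x(t)+D(t)\big(f(x(t))-x(t)\big).\tag{1}$$

The schedule is *pure* if all entries are 0 or 1, which is the setting of [1]. The Jacobi iteration has $D(t)=I$. In terms of $y=H^{1/2}(x-x^*)$, Eq. (1) reads $y(t+1)=B_{D(t)}y(t)$, where

$$B_D=I-H^{1/2}DH^{1/2},\qquad A\preceq B_D\preceq I.\tag{2}$$

A *product of length $T$* is a matrix $M=B_{D(T-1)}\cdots B_{D(0)}$. Products have norm at most 1, and the transpose of a product is the product for the reversed schedule. We define

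$$\rho^*=\inf\|M\|^{1/T},\tag{3}$$

where the infimum is over all products of all lengths $T\ge1$. No schedule has a worst–case convergence factor below $\rho^*$. Repeating a nearly optimal product gives a periodic schedule whose factor is as close to $\rho^*$ as desired, for every $b$ and $x(0)$. The Jacobi factor is $\mu_1$, and Eq. (2) shows that no constant schedule improves on it.

The graph of a symmetric matrix $X$ has an edge for each nonzero off–diagonal entry. We call $X$ *balanced* if the product of its entries along every closed walk is positive. Equivalently [9], the off–diagonal entries of $SXS$ are nonnegative for some diagonal $S$ with entries $\pm1$.

We write $X[\alpha]$ for a principal submatrix and $X^{(j)}$ for the $j$th compound, that is, the matrix of $j\times j$ minors. We use the following standard facts. Compounds are multiplicative, and they preserve $\preceq$ on positive semidefinite matrices. The singular values of $X^{(j)}$ are the $j$–fold products of those of $X$. The adjugate of a symmetric $N\times N$ matrix $X$ is similar to $X^{(N-1)}$ by a fixed signed permutation.

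Let

$$k=\min\{j\ge1\mid \Sigma^{(j)}\text{ is balanced}\}.$$

Since $\Sigma^{(n)}$ is a scalar, $k\le n$.

**Proposition 1:** We have $\bar\mu_n\le\rho^*\le\bar\mu_k$. In particular, if $k=n$ then $\rho^*=(\det A)^{1/n}$. The upper bound is approached by periodic schedules in which the proportion of stages with $D(t)\ne I$ is arbitrarily small.

The proof uses two lemmas. Let $g_i=H^{-1/2}e_i$. For a set $\alpha$ of $j$ indices, let $g_\alpha$ be the exterior product of the $g_i$, $i\in\alpha$. The $g_\alpha$ form a basis whose Gram matrix is $\Sigma^{(j)}$. For later use, the Schur complement formula gives

$$\langle g_\beta\wedge g_i,\ g_\beta\wedge g_l\rangle=\det\Sigma[\beta]\,\big(H[\beta^c]^{-1}\big)_{il},\qquad i,l\notin\beta.\tag{4}$$

**Lemma 1:** Suppose that $\Sigma^{(j)}$ is not balanced. Then there exists $\ell$ such that, for every unit vector $\xi$, some product $L$ of length at most $\ell$ satisfies $\langle\xi,L^{(j)}\xi\rangle=0$.

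**Proof:** We first show that $\Sigma^{(j)}$ is irreducible. The matrix $Y=\log\Sigma$ is irreducible, because $H=e^{-Y}$ is. The logarithm of $\Sigma^{(j)}$ is the additive compound of $Y$. Its $(\alpha,\beta)$ entry is $\pm y_{il}$ whenever $\beta$ is obtained from $\alpha$ by replacing $i$ with $l$. In a connected graph, any set of $j$ nodes can be turned into any other by moving one element at a time along an edge to a vacant node. (Fill or vacate a leaf of a spanning tree, delete it, and use induction.) Hence $\log\Sigma^{(j)}$ is irreducible, and so is $\Sigma^{(j)}$.

Let $D$ be the pure stage that updates exactly the components outside $\alpha$. Then $B_D$ fixes $g_i$ for each $i\in\alpha$, and its other $n-j$ eigenvalues lie in $(0,1)$. Its powers therefore converge to the orthogonal projection $\Pi_\alpha$ on the span of these $g_i$. Furthermore, $\Pi_\alpha^{(j)}=g_\alpha g_\alpha^{\top}/\|g_\alpha\|^2$.

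Given $\xi$, choose $\alpha_0$ with $\langle\xi,g_{\alpha_0}\rangle\ne0$. Since $\Sigma^{(j)}$ is irreducible and not balanced, there is a closed walk $\alpha_0,\alpha_1,\ldots,\alpha_q=\alpha_0$ along which the product of its entries is negative. Thus

$$\big\langle\xi,(\Pi_{\alpha_q}\cdots\Pi_{\alpha_0})^{(j)}\xi\big\rangle=\langle\xi,g_{\alpha_0}\rangle^2\,\frac{\prod_{s<q}\langle g_{\alpha_{s+1}},g_{\alpha_s}\rangle}{\prod_{s\le q}\|g_{\alpha_s}\|^2}<0.$$

Replacing each projection by a high power of the corresponding $B_D$, we obtain a pure schedule whose product $L$ satisfies

$$\langle\xi,L^{(j)}\xi\rangle<0.\tag{5}$$

The same $L$ works in a neighborhood of $\xi$. By compactness, finitely many products serve all unit vectors, and we let $\ell$ be their largest length.

Finally, multiply every $D(t)$ in $L$ by a common factor that decreases from 1 to 0. The left–hand side of Eq. (5) moves continuously to 1, so it vanishes for some value of the factor. **Q.E.D.**

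Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of a product $M$. Let $s_i(M)=\|M^{(i)}\|=\sigma_1\cdots\sigma_i$, and $s_0(M)=1$.

**Lemma 2:** Let $1\le j<n$, and let $\xi$ be a leading right singular vector of $M^{(j)}$. If $L$ is a product with $\langle\xi,L^{(j)}\xi\rangle=0$, then $M'=MLM^{\top}$ satisfies

$$s_j(M')\le2\,s_{j-1}(M)\,s_{j+1}(M),\qquad s_i(M')\le s_i(M)^2\quad\forall i.\tag{6}$$

**Proof:** The second inequality holds because $\|L\|\le1$. For the first, write $M^{(j)}=P+E$, where $P=s_j(M)\zeta\xi^{\top}$ is the leading term of the singular value decomposition. Then $\|E\|=s_{j-1}(M)\sigma_{j+1}$ and $PL^{(j)}P^{\top}=0$. Hence

$$(M')^{(j)}=EL^{(j)}(M^{(j)})^{\top}+PL^{(j)}E^{\top},$$

and each term has norm at most $s_j(M)s_{j-1}(M)\sigma_{j+1}=s_{j-1}(M)s_{j+1}(M)$. **Q.E.D.**

**Proof of Proposition 1:** By Eq. (2), $\det B_D\ge\det A$. Thus $\|M\|^n\ge\det M\ge(\det A)^T$, which is the lower bound.

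Call a vector $(\phi_0,\ldots,\phi_k)$ with $\phi_0=0$ *attainable* if there are products $M_m$, of lengths $T_m\to\infty$, such that

$$\limsup_{m\to\infty}T_m^{-1}\log s_i(M_m)\le\phi_i,\qquad i=0,\ldots,k.$$

In that case $\log\rho^*\le\phi_1$. The choice $M_m=A^m$ shows that $\phi_i=i\log\bar\mu_i$ is attainable.

Suppose that $\phi$ is attainable and that $1\le j<k$. Since $\Sigma^{(j)}$ is not balanced, Lemma 1 provides products $L_m$ of bounded length to which Lemma 2 applies. The product $M_mL_mM_m^{\top}$ has length $2T_m+O(1)$. By Eq. (6), the vector $\phi$ remains attainable after the replacement

$$\phi_j:=\tfrac12(\phi_{j-1}+\phi_{j+1}).$$

Performing these replacements cyclically is the Gauss–Seidel iteration for the second–difference equation with fixed boundary values $\phi_0$ and $\phi_k$. It converges to the linear interpolant. Thus $\phi_1$ tends to $\phi_k/k=\log\bar\mu_k$, which proves the upper bound. After any fixed number of replacements, the number of stages with $D(t)\ne I$ is bounded independently of $m$. This gives the last assertion. **Q.E.D.**

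Proposition 1 shows that the Jacobi iteration can be beaten as soon as $H^{-1}$ is not balanced and $\mu_1>\mu_2$. The next result shows that partial steps are not needed when the stepsize is small. For $0<\gamma\le1$, let $\rho_0(\gamma)$ be the infimum in Eq. (3) over pure schedules only, with $I-\gamma H$ in place of $A$. The Jacobi factor for this matrix is $1-\gamma\lambda_1$.

**Proposition 2:** We have

$$\frac1k\sum_{i=1}^k\lambda_i\le\liminf_{\gamma\downarrow0}\frac{1-\rho_0(\gamma)}{\gamma}\le\limsup_{\gamma\downarrow0}\frac{1-\rho_0(\gamma)}{\gamma}\le\frac1n\sum_{i=1}^n\lambda_i.$$

**Proof:** The last inequality follows from $\rho_0(\gamma)\ge\det(I-\gamma H)^{1/n}$.

For the first, consider finite products of matrices $\exp(-\tau_sQ_s)$, where $\tau_s\ge0$ and $Q_s=H^{1/2}D_sH^{1/2}$ with $D_s$ pure. Define the length of such a product to be $\tau=\sum_s\tau_s$. These products are contractions, and they are closed under multiplication and transposition. Every $\Pi_\alpha$ is a limit of them. Each can be deformed to the identity by scaling down all the $\tau_s$. These are the only properties used in Lemmas 1 and 2.

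We may therefore repeat the proof of Prop. 1, starting from $M_m=e^{-mH}$. For any positive $a<(\lambda_1+\cdots+\lambda_k)/k$, it yields a product of some length $\tau>0$ and of norm less than $e^{-a\tau}$. Replace each factor by $(I-\gamma Q_s)^{\lfloor\tau_s/\gamma\rfloor}$. For all small $\gamma$ the norm is still less than $e^{-a\tau}$, and there are at most $\tau/\gamma$ stages, all pure. Hence $\rho_0(\gamma)\le e^{-a\gamma}$. **Q.E.D.**

The improvement cannot appear early: no schedule halves the worst–case error in fewer than $1/(3\lambda_1)$ stages.

**Proposition 3:** Every product of length $T$ satisfies $\|M\|\ge(1-\lambda_1T)/(1+\lambda_1T)$.

**Proof:** Let $y(0)=v$ be a unit eigenvector of $A$ for $\mu_1$, and let $Q_t=I-B_{D(t)}$. Since $0\preceq Q_t\preceq H\preceq I$, we have

$$v^{\top}Q_tv\le\lambda_1,\qquad y(t)^{\top}Q_ty(t)\le\|y(t)\|^2-\|y(t+1)\|^2.$$

The Cauchy–Schwarz inequality gives

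$$1-v^{\top}Mv=\sum_{t<T}v^{\top}Q_ty(t)\le\Big(\lambda_1T\big(1-\|Mv\|^2\big)\Big)^{1/2}.\tag{7}$$

The left–hand side is at least $1-\|Mv\|$. Squaring and rearranging yields the result. **Q.E.D.**

We now describe a class of matrices for which $\rho^*$ can be found for every sign pattern. Write $H=\Delta(I-C)\Delta$, where $\Delta=\mathrm{diag}(\sqrt{h_{ii}})$. Then $c_{ii}=0$, and $c_{il}$ has the sign of $a_{il}$ for $i\ne l$. Let $\nu=\max_i\sum_l|c_{il}|$.

**Assumption 2 (weak coupling):** Every nonzero $c_{il}$ satisfies $|c_{il}|>2\nu^2$.

This implies $\nu<1/2$. It holds for any given $C$ after multiplication by a small enough constant. It does not restrict $\Delta$, so $H$ may be arbitrarily ill–conditioned.

**Proposition 4:** Let Assumptions 1 and 2 hold.

a) If $A$ is balanced, then $\rho^*=\mu_1$. (This part does not need Assumption 2.)

b) If $A$ is not balanced and its graph is a cycle, then $\rho^*=\bar\mu_2$.

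c) If neither a) nor b) applies and $-A$ is balanced, then $\rho^*=\bar\mu_{n-1}$.

d) In all other cases, $\rho^*=\bar\mu_n$.

The lower bounds rest on the following lemma, which uses a weighted geometric mean in the manner of Friedland and Karlin [10].

**Lemma 3:** Let $X_1,\ldots,X_T$ be symmetric, positive definite and entrywise nonnegative. Suppose that $X_t\succeq X_0\succ0$ for all $t$. Then $\|X_T\cdots X_1\|\ge\|X_0\|^T$.

**Proof:** Let $\mu=\|X_0\|$, with unit eigenvector $w$. Let $X$ be one of the $X_t$, let $z$ be a positive vector, and let $q_i=(Xz)_i/z_i$. For every $u$,

$$u^{\top}(\mathrm{diag}(q)-X)u=\tfrac12\sum_{i,l}x_{il}z_iz_l\,(u_i/z_i-u_l/z_l)^2\ge0.$$

Hence $\mathrm{diag}(q)\succeq X\succeq\mu ww^{\top}$. Taking $u_i=w_i/q_i$ gives $\sum_iw_i^2/q_i\le1/\mu$. By the arithmetic–geometric mean inequality, $\prod_iq_i^{w_i^2}\ge\mu$.

Thus each $X_t$ multiplies the quantity $\prod_iz_i^{w_i^2}$ by at least $\mu$. Applying this to the powers of $X_T\cdots X_1$, we see that its spectral radius is at least $\mu^T$. **Q.E.D.**

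**Proof of Proposition 4:** *Upper bounds.* By Prop. 1, it suffices to show that $k\ge2$ in case b), that $k\ge n-1$ in case c), and that $k=n$ in case d).

Place $j$ numbered tokens on distinct nodes $i_1,\ldots,i_j$ of the graph of $A$, and associate with them the vector $g_{i_1}\wedge\cdots\wedge g_{i_j}$. Suppose that one token slides along an edge from $i$ to a vacant node $l$, while the others occupy the set $\beta$. The $(i,l)$ entry of $(I-C[\beta^c])^{-1}$ differs from $c_{il}$ by at most $\nu^2/(1-\nu)<|c_{il}|$. By Eq. (4), the inner product of the vectors before and after the move has the sign of $a_{il}$.

A sequence of moves that restores the occupied set is therefore a closed walk in the graph of $\Sigma^{(j)}$. Its sign is the sign of the resulting permutation of the tokens, multiplied by the signs of the entries $a_{il}$ used. We obtain negative closed walks in three situations.

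(i) Let $j=1$, and suppose that $A$ is not balanced. Move the token around a negative cycle.

(ii) Let $2\le j\le n-2$, and suppose that some node $o$ has three neighbors $p,q,r$. Put tokens on $p$ and $q$, leave $o$ and $r$ vacant, and put the remaining tokens elsewhere. The moves $p\to o\to r$, $q\to o\to p$, $r\to o\to q$ use each edge twice and transpose two tokens.

(iii) Let $j=n-1$, and suppose that $-A$ is not balanced. Move the vacancy around a cycle that is negative for $-A$. If the cycle has $m$ edges, then $m-1$ tokens are permuted cyclically, which contributes the sign $(-1)^m$.

In cases c) and d) the graph is connected and is neither a cycle nor a path (a path is balanced), so (ii) applies. This proves the required bounds on $k$.

*Lower bounds.* Case d) follows from Prop. 1. In the other cases we may replace $A$ by $SAS$, with $S$ a diagonal sign matrix, since $S$ commutes with every $D$.

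a) We may assume that $A\ge0$, and we argue as in [1]. If $w>0$ is the Perron vector of $A$, then $I-DH\ge0$ and $(I-DH)w\ge\mu_1w$. Every product of length $T$ thus has spectral radius at least $\mu_1^T$.

b) We may assume that $a_{i,i+1}>0$ for $i<n$ and that $a_{n1}<0$. Indices are taken modulo $n$. Each map $z\mapsto1-c_{i,i+1}^2/z$ sends $[1/2,1]$ into itself, so the composition of these maps has a fixed point. Hence there are positive numbers $z_i$ with $z_{i+1}=1-c_{i,i+1}^2/z_i$ for all $i$. Let $R$ be the $n\times n$ matrix whose nonzero entries are

$$r_{ii}=\sqrt{z_ih_{ii}},\qquad r_{i,i+1}=-c_{i,i+1}\sqrt{h_{i+1,i+1}/z_i}.$$

Then $R^{\top}R=H$. It follows that $Y_D=I-RDR^{\top}$ is similar to $B_D$ by the orthogonal matrix $RH^{-1/2}$, which does not depend on $D$. The matrix $Y_D$ is positive definite. It is tridiagonal and nonnegative, apart from the corner entries $y_{1n}=y_{n1}\le0$.

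We claim that $Y_D^{(2)}\ge0$. Consider a minor $y_{pr}y_{qs}-y_{ps}y_{qr}$ with $p<q$ and $r<s$. The first product involves no corner entry, so it is nonnegative. The second product can be positive only if both factors are corner entries or neither is. If both are, the minor is principal. If neither is and the product is nonzero, then $r<s\le p+1\le q\le r+1$, and the minor is again principal. Principal minors are positive, so the claim follows.

Since $Y_D^{(2)}\succeq Y_I^{(2)}$, Lemma 3 gives $\|M\|^2\ge s_2(M)\ge(\mu_1\mu_2)^T$.

c) We may assume that $C\le0$. The identity

$$I-C=\sum_{i<l}|c_{il}|(e_i+e_l)(e_i+e_l)^{\top}+\sum_i\Big(1-\sum_l|c_{il}|\Big)e_ie_i^{\top}$$

shows that $H=R^{\top}R$ for a nonnegative $N\times n$ matrix $R$. Then $Y_D=I-RDR^{\top}$ is similar to $B_D\oplus I_{N-n}$ by an orthogonal matrix that does not depend on $D$.

Let $X_D=(\det Y_D)Y_D^{-1}$. This matrix is nonnegative, by the Neumann series. It is the adjugate of $Y_D\succeq Y_I$, so $X_D\succeq X_I$. Furthermore, $\|X_I\|=\mu_1\cdots\mu_{n-1}$. The product of the $X_{D(t)}$, taken in reverse order, has norm $\det M/\sigma_n=s_{n-1}(M)$. Lemma 3 gives $\|M\|^{n-1}\ge s_{n-1}(M)\ge(\mu_1\cdots\mu_{n-1})^T$. **Q.E.D.**

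The matrix $C$ is unchanged when $H$ is replaced by $\gamma H$. Propositions 2 and 4 together therefore settle the small–stepsize limit for pure schedules under Assumption 2. In the four cases, $(1-\rho_0(\gamma))/\gamma$ tends to the arithmetic mean of the $1$, $2$, $n-1$ or $n$ smallest eigenvalues of $H$, respectively.

## 3. APPLICATIONS.

Our first application is a converse to the linear case of [1]. Suppose that $A$ satisfies Assumption 1 and that $\mu_1>\mu_2$. Consider the discounted iterations $x:=\theta Ax+b$, with $0<\theta\le1$. *The Jacobi iteration is optimal among the schedules (1) for every $\theta$ if and only if $A$ can be made nonnegative by changing the signs of some variables.* One direction is Prop. 4(a). For the other, $\theta A$ satisfies Assumption 2 when $\theta$ is small, because $c_{il}=\theta a_{il}+O(\theta^2)$ and $\nu=O(\theta)$. If $A$ is not balanced, then $\rho^*\le\theta\bar\mu_2<\theta\mu_1$.

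The discount cannot be omitted from this statement. Let $\sqrt5R$ have columns $e_1-e_2$, $e_1-e_3$ and $e_1$ in $\Re^3$. Then $A=I-R^{\top}R$ is not balanced. However, $I-RDR^{\top}\ge0$ for every $D$, and Lemma 3 gives $\rho^*=\mu_1$.

Our second application is the gradient method for a least squares problem with random data. Here the coupling is strong and the problem is ill–conditioned.

**Proposition 5:** Let $G$ be an $n\times n$ matrix of independent standard normal entries, and let $A=I-G^{\top}G/(5n)$. With probability tending to 1 as $n\to\infty$, Assumption 1 holds, $k=n$, and

$$\rho^*=(\det A)^{1/n}<0.81.$$

By contrast, $n^2(1-\mu_1)$ converges in distribution.

**Proof:** Almost surely, $H$ is positive definite and has no zero entry. It is known that $\|G\|^2/n\to4$ in probability [11], and that $n\lambda_{\min}(G^{\top}G)$ converges in distribution [12]. Also, $(\det A)^{1/n}\le\mathrm{tr}(A)/n$, which tends to $4/5$ in probability. It remains to show that $\sum_{j<n}P_{n,j}\to0$, where $P_{n,j}$ is the probability that $\Sigma^{(j)}$ is balanced.

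Let $W_p(m)$ be the law of the Gram matrix of $p$ independent standard normal vectors in $\Re^m$. We use the following fact [13, Thm. 3.2.10]. Let $X\sim W_p(m)$ be partitioned with a leading block of order $q$. Then $X_{11}-X_{12}X_{22}^{-1}X_{21}$ has law $W_q(m-p+q)$ and is independent of $(X_{21},X_{22})$. Given $X_{22}$, the columns of $X_{22}^{-1}X_{21}$ are independent with law $N(0,X_{22}^{-1})$.

We first bound $P_{n,j}$ uniformly in $n$. Let $\alpha$ have $j+1$ elements. If $\Sigma^{(j)}$ is balanced, then so is its principal submatrix $\Sigma[\alpha]^{(j)}$, and hence so is $\Sigma[\alpha]^{-1}$. The latter is a Schur complement in $H$, and up to a positive constant it has law $W_{j+1}(j+1)$.

For three independent standard normal vectors in $\Re^d$, with $d\ge3$, the product of the three inner products is negative with positive probability. By the central limit theorem this probability tends to $1/2$ as $d\to\infty$, so it is bounded below by some $\eta>0$. Using disjoint triples of vectors, we obtain

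$$P_{n,j}\le(1-\eta)^{\lfloor(j+1)/3\rfloor}.$$

This bound is summable in $j$. It therefore suffices to prove that $P_{n,j}\to0$ for each fixed $j$.

Let $X\sim W_N(n)$ be a principal submatrix of $G^{\top}G$ of order $N=n-j+1$. By Eq. (4), if $\Sigma^{(j)}$ is balanced then so is $Y=X^{-1}$. Partition with $q=2$, and let $Z=X_{22}^{-1}X_{21}$. Then $Y_{21}=-ZY_{11}$, and $Y_{11}^{-1}\sim W_2(j+1)$ is independent of $Z$.

Integrating out $X_{22}$, we find that $Z$ has density proportional to $\det(I+Z^{\top}Z)^{-(n+2)/2}$. The same density results from drawing $V\sim W_2(j+3)$ and then giving $Z$ independent rows with law $N(0,V^{-1})$. We may thus condition on the pair $(V,Y_{11})$, whose law does not depend on $n$. Given this pair, the vectors $(y_{i1},y_{i2})$, $3\le i\le N$, are independent, identically distributed, nondegenerate and normal.

Balance of $Y$ requires $y_{12}y_{i1}y_{i2}\ge0$ for every such $i$. The conditional probability of this event is $\pi^{N-2}$, where $\pi$ depends only on $(V,Y_{11})$ and is almost surely less than 1. Dominated convergence gives $P_{n,j}\to0$. **Q.E.D.**

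Our last example uses neither partial steps nor a small stepsize, and so lies within the model of [1]. For $0<\epsilon\le1/2$, let

$$H_\epsilon=\frac14\begin{pmatrix}2\epsilon^2&\epsilon&\epsilon\\ \epsilon&2&1\\ \epsilon&1&2\end{pmatrix}.$$

The matrix $A=I-H_\epsilon$ satisfies Assumption 1, with $\mu_1\ge1-\epsilon^2/2$, $\mu_2=3/4$ and $\mu_3\le1/4$.

**Proposition 6:** There are arbitrarily small values of $\epsilon$ for which some pure periodic schedule has convergence factor less than $0.87$.

**Proof:** All off–diagonal entries of $H_\epsilon^{-1}$ are negative, so this matrix is not balanced. Let $v$ be a unit eigenvector of $A$ for the simple eigenvalue $\mu_1$. Given any $\epsilon_0\le1/2$, Eq. (5) provides a pure schedule whose product satisfies $v^{\top}Lv<0$ at $\epsilon=\epsilon_0$.

Keep this schedule fixed and let $\epsilon$ decrease. The quantity $v^{\top}Lv$ is continuous in $\epsilon$, and by Eq. (7) it tends to 1 as $\epsilon\to0$. It therefore vanishes at some $\epsilon\in(0,\epsilon_0)$. For that value, Lemma 2 gives $\|A^mLA^m\|\le2(\mu_1\mu_2)^m$. Since $\sqrt{\mu_1\mu_2}<\sqrt{3/4}<0.87$, it suffices to take $m$ large. **Q.E.D.**

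By continuity, the same schedule has factor less than $0.87$ for all sufficiently nearby matrices.

These results concern what a schedule can achieve, and they do not provide a practical solver. Our schedules depend on $A$ and are obtained by compactness. We have no upper bound on their period, and Prop. 3 shows that any schedule with a factor bounded away from 1 has period at least of order $1/\lambda_1$. Two questions remain open. We have no formula for the best pure schedule at a fixed stepsize. We also do not know whether $\rho^*$ is one of the means $\bar\mu_1,\ldots,\bar\mu_n$ for every matrix satisfying Assumption 1.
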